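# INVARIANCE IS ENOUGH: LABEL-FREE CERTIFICATES FOR CONTRASTIVE ERROR AUDITS AND THEIR LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The difficulty of a contrastive task cannot, by itself, certify that the resulting auditor finds real errors. The known remedy, a corruption close to the error distribution, presupposes knowledge of that distribution. We give a remedy that needs no labels: choose a corruption whose law the error process leaves unchanged. Shuffling one slot, for example, is invariant under every frequency-preserving confusion of that slot. For an invariant corruption, the optimal contrastive logit, scaled by $\alpha\in(0,1)$ and perturbed by logistic noise, beats chance at every inspection budget whenever the errors are distinguishable and their prevalence is at most $(1-\alpha)^{1/\alpha}$. The testing region then yields a lower bound on the real audit AUC in terms of the oracle's. Invariance is necessary, the prevalence bound is exact, and the unperturbed logit can fail at every positive prevalence. We also determine the best guarantee available to any label-free auditor. If the pool-to-corruption ratio is at most $B$, the minimax advantage over chance has order $1/\log B$ below an explicit critical prevalence between $1/e$ and $1/2$. Above it, the order drops to an explicit negative power of $B$, and from prevalence $1/2$ the advantage is zero. These limits already hold for single-slot errors.

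## 1 INTRODUCTION

A contrastive auditor learns to separate a data pool from synthetic corruptions, then sends the most corruption-like pool items for inspection. Anonymous (2027) proved that two corruptions can pose the same binary testing problem and still rank the real errors in opposite orders. That paper's positive result bounds audit regret by the distance from the corruption to the error law. It leaves open which other information suffices, and it supplies no rule for choosing a corruption without labels.

We show that it suffices to know something the errors *preserve*. An extractor may confuse entities according to a large unknown matrix while leaving their overall frequencies intact. The error law is then unknown, and it may be nearly disjoint from the law of randomly shuffled claims. Yet applying the confusion to shuffled claims does not change their distribution. We prove that this fact alone certifies the audit.

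**The obstacle is contamination.** For a classifier trained on correct items only, a guarantee would follow from data processing and the Neyman–Pearson lemma. An auditor trains on a pool that contains the errors, so the errors move the score used to find them. This effect can push the usual ranking below chance at any positive prevalence. It also creates a threshold, strictly below one half, at which the guarantee of every auditor deteriorates abruptly.

**Contributions.**

- **A label-free certificate (§3.3).** With an invariant corruption, a tempered contrastive audit has precision above prevalence at every budget. Its AUC has an explicit lower bound that improves with hardness (Theorem 1). No anchor points, margin condition or identifiability are assumed.
- **The hypotheses are exact (§3.3).** On a finite space, a full-support corruption is safe for all laws of correct items if and only if it is invariant. The prevalence bound cannot be raised, and tempering cannot be omitted (Theorem 2).
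- **The limit for all auditors (§4).** We find the minimax advantage, up to constant factors, at every prevalence except one critical value (Theorem 3). For prevalence at most $1/4$, a single tempered contrastive audit attains the optimal order.

## 2 RELATED WORK

**Identification in audits.** We adopt the setting of Anonymous (2027) and the contrastive optimum of Gutmann & Hyvärinen (2010). Density-based detection can fail without assumptions on the anomalies (Le Lan & Dinh, 2021; Zhang et al., 2021), whereas a clean reference sample recovers the optimal detector (Blanchard et al., 2010). Our guarantee needs neither such a sample nor a corruption near the errors.

**Label errors.** Zheng et al. (2020) justify thresholding a noisy classifier under a Tsybakov margin condition, with thresholds that depend on the noise matrix. Northcutt et al. (2021) impose conditions on the predicted probabilities and on the diagonal of that matrix. Yang & Weng (2025) rank items by pointwise mutual information, which is the contrastive logit for a shuffled slot up to sign, and evaluate it empirically. Our results give a guarantee for a tempered form of that ranking, for arbitrary dependence between input and label.

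**Data processing.** Comparison of two laws relative to a preserved third law goes back to Blackwell (1953). Peer prediction uses the same principle to show that garbling a report cannot raise its mutual information with a peer's report (Kong & Schoenebeck, 2019). That is the closest conceptual precedent. It compares expected payments to agents, while we bound the ranking of individual items by one score learned from their mixture.

**Classical constants.** Our thresholds are reciprocals of the constants in the Hardy and Carleman inequalities (Hardy et al., 1952). The critical prevalence is the capacity-achieving input probability of a Z-channel. The calculation for the logarithmic score in Appendix A.3 is a form of the $1/e$ bound for binary-input channels (Majani & Rumsey, 1991; see also Shulman & Feder, 2004). Ranking with logistic noise is Pareto order sampling (Rosén, 1997). To our knowledge, the audit guarantees and the matching impossibility results are new.

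## 3 WHAT INVARIANCE CERTIFIES

### 3.1 INVARIANT CORRUPTIONS

**Setting.** The pool is $P=(1-\pi)C+\pi E$, where $C$ and $E$ are the laws of correct items and errors and $0<\pi<1$. The corruption $Q$ satisfies $P\ll Q$. Put

$$f=\frac{dC}{dQ},\qquad g=\frac{dE}{dQ},\qquad r=\frac{dP}{dQ}=(1-\pi)f+\pi g .$$

The optimal contrastive anomaly logit is $d=-\log r$. The *testing region* is the set of acceptance probabilities $(\mathbb E_P\phi,\mathbb E_Q\phi)$ of randomized tests $\phi$. It determines the law of $d$ under $P$.

For a possibly randomized score $s$, $\mathrm{AUC}(s)$ is the probability that an error outscores an independent correct item, with ties counted as one half. Let $G_s(x)\in[0,1]$ be the corresponding probability that $x$ outscores a pool draw. Expanding $P$ into its components gives

$$\mathrm{AUC}(s)-\tfrac12=\int G_s\,d(E-C). \tag{1}$$

In particular, the oracle AUC $A^*$ satisfies $A^*-\frac12\le \mathrm{TV}(E,C)$.

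**Definition.** The corruption $Q$ is *invariant* if some Markov kernel $M$ satisfies $CM=E$ and $QM=Q$.

The kernel $M$ turns correct items into errors, and the auditor does not know it. Table 1 shows that one corruption can be invariant for a large family of kernels.

| Unknown error process | Invariant corruption |
|---|---|
| A slot is overwritten by a kernel that preserves its frequencies | Shuffle that slot across the pool |
| The same, with frequencies preserved within each relation | Shuffle the slot within each relation |
| Any doubly stochastic confusion of finitely many items | Uniform items |
| Tokens are reordered independently of their content | Reorder each pool item uniformly |
| Arbitrary, with $C\ll E$ | $Q=E$ (exact fidelity) |

Table 1: Invariant corruptions. Only the last row requires knowledge of the error law.

**Slot errors.** We call the first row the *slot model*. An item is a pair $(w,y)$, and $M$ redraws $y$ from a kernel that ignores the context $w$ and preserves the $y$-marginal of $C$. Then $C$, $E$ and $P$ have the same two marginals, and the shuffle $Q=P_W\otimes P_Y$ satisfies $QM=Q$. This remains true after $w$ is replaced by any fixed encoding.

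### 3.2 A FOUR-ITEM EXAMPLE

Let $Q$ be uniform on four items. Let $M$ send $1\to2\to3\to1$ and fix item 4. With $\pi=1/4$, take

$$C=\tfrac1{81}(32,24,0,25),\qquad E=\tfrac1{81}(0,32,24,25),\qquad P=\tfrac1{81}(24,26,6,25).$$

Although $Q$ is invariant, $\mathrm{AUC}(d)=\frac12-\frac{40}{6561}$. The errors have made item 2 the most frequent, and a deterministic ranking treats its narrow lead as decisive. We therefore use the *tempered score*

$$s_\alpha(x)=\alpha\,d(x)+\xi ,$$

where $\xi$ is standard logistic and is drawn afresh for each item scored.

### 3.3 A CERTIFICATE FROM THE TESTING REGION

**Theorem 1 (invariance certifies the audit).** *Let $Q$ be invariant, $\Delta=\mathrm{TV}(E,C)>0$, $0<\alpha<1$ and $\pi\le(1-\alpha)^{1/\alpha}$.*

*(a) For every $b\in(0,1)$, inspecting the top fraction $b$ of the pool under $s_\alpha$ gives precision strictly above $\pi$.*

*(b) If $d$ lies in an interval of length $L$ with $P$-probability at least $1-\Delta/4$, then*

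$$\mathrm{AUC}(s_\alpha)\ \ge\ \frac12+\frac{\alpha(1-2\pi)\,\Delta^2}{54\,(1+\alpha L)}. \tag{2}$$

*One may take $L=\log(4B/\Delta)$ if $r\le B$, or $L=8(I+2)/\Delta$ if $\mathrm{KL}(P\|Q)\le I$.*

*Proof idea.* Invariance gives $\int\Phi(g)\,dQ\le\int\Phi(f)\,dQ$ for convex $\Phi$. The difference $\Phi(f)-\Phi(g)$ averages $\Phi'$ along the segment from $f$ to $g$, while the audit evaluates $\Phi'$ at the single point $r$ on that segment. For the tempered score, a power-mean inequality orders these two quantities at every item (Appendix A).

Given a lower bound on $\Delta$, or on $A^*-\frac12$, the certificate (2) is computed from the testing region. For a slot with $k$ equally frequent values we have $r\le k$. With $\alpha=1/2$ and $\pi\le1/4$, the advantage is then at least $\Delta^2/[108(2+\log(4k/\Delta))]$, for every context space and every frequency-preserving confusion matrix.

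**Theorem 2 (the hypotheses are exact).**

*(a) On a finite space, fix a full-support $Q$, a kernel $M$, any $\alpha>0$ and any $\pi$. If $\mathrm{AUC}(s_\alpha)\ge\frac12$ for every $C$, with $E=CM$, then $QM=Q$.*

*(b) If $0<\alpha<1$ and $\pi>(1-\alpha)^{1/\alpha}$, or if $\alpha\ge1$, there is a finite invariant instance with $\mathrm{AUC}(s_\alpha)<\frac12$. For every $\pi$ there is one with $\mathrm{AUC}(d)<\frac12$.*

Small departures from invariance or from the population optimum have a cost that does not grow with $B$ or with the item space.

**Proposition 1 (stability).** *In Theorem 1(b), weaken $QM=Q$ to $QM\le e^{\varepsilon}Q$, and score with a fitted logit $\hat d$ such that $\int|\hat d-d|\,d(E+C)\le\varepsilon'$. Then (2) holds with $\alpha(\varepsilon+\varepsilon')/4$ subtracted from its right side.*

## 4 THE BEST POSSIBLE LABEL-FREE AUDIT

A *label-free auditor* receives $P$, $Q$ and $\pi$ exactly and returns a possibly randomized score. It may use the structure of the items and need not be contrastive. For $0<\Delta<1$, define

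$$V(\pi,\Delta,B)=\sup_{\text{auditors}}\ \inf_{\text{instances}}\ \Big(\mathrm{AUC}-\tfrac12\Big).$$

The infimum is over finite invariant instances with prevalence $\pi$, $\mathrm{TV}(E,C)\ge\Delta$ and $r\le B$. Smaller $B$ means a harder corruption. Set

$$\pi_c(\Delta)=\frac{1}{\Delta+(1-\Delta)^{1-1/\Delta}}\in\Big(\frac1e,\frac12\Big).$$

For $1/e<\pi<1/2$, let $\beta(\pi)\in(0,1)$ be the unique solution of $(1+\beta)^{-1/\beta}=\pi$.

**Theorem 3 (minimax advantage).** *Fix $\pi$ and $\Delta$. For all sufficiently large $B$, with constants depending only on $\pi$ and $\Delta$,*

$$V(\pi,\Delta,B)\asymp\begin{cases}1/\log B, & \pi<\pi_c(\Delta),\\[2pt] B^{-\beta(\pi)}, & \pi_c(\Delta)<\pi<\frac12,\end{cases}$$

*and $V(\pi,\Delta,B)=0$ for $\pi\ge\frac12$.*

*If $\pi\le\frac14$, $\Delta\le\frac18$ and $B\ge\Delta^{-2}$, then $V\asymp\Delta^2/\log B$ with absolute constants, and $s_{1/2}$ attains this order.*

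*All statements remain true when the instances are restricted to the slot model.*

For example, $\pi_c(1/2)=2/5$. At $\Delta=1/2$, the order is $1/\log B$ for every prevalence below $2/5$, and it is $B^{-1/2}$ at prevalence $4/9$. The exponent jumps at the threshold, because $\beta(\pi_c)>0$.

*Proof idea.* Logarithmic and power functions of $r$ attain the two rates (Appendix A.3). For the converse, we build pools in which nearly every level set of $r$ has error rate exactly $\pi$. Within a level, symmetry hides the errors from every auditor. The difficulty is to make such a pool invariant. Spreading the pool over $\log B$ scales leaves a violation of order $1/\log B$, which a small visible component repairs. Above $\pi_c$, the violation can instead be passed up a power-law tail, along which it shrinks to order $B^{-\beta}$ (Appendices B.2–B.4).

## 5 DISCUSSION AND LIMITATIONS

**Implications for corruption design.** The results suggest first restricting to corruptions that the suspected errors preserve, and then preferring hard ones. Among invariant corruptions, smaller $I=\mathrm{KL}(P\|Q)$ gives a better certificate. Its order $1/I$ is optimal for fixed $\Delta$ and large $I$, by Theorem 3 and $I\le\log B$.

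Pursuing plausibility alone leads to a different invariance. Suppose $Q=PK$ for a kernel with $CK=C$, and that $P$ and $Q$ have full support on a finite space. Data processing gives $\mathbb E_Cd=\mathrm{KL}(C\|P)-\mathrm{KL}(C\|Q)\ge0$, while $\mathbb E_Pd=-I$. Hence $\mathbb E_Ed-\mathbb E_Cd\le-I/\pi$. A perfectly plausible corruption with $Q\ne P$ always gives the errors a lower mean logit.

**Limitations.** Invariance is an assumption about the errors, and the pool cannot confirm it. It can fail when errors change slot frequencies or preferentially strike particular items. The certified margins are worst-case and numerically small, although Theorem 3 shows that their order cannot be improved. Tempering can lower AUC on favourable instances. The results concern populations, with estimation entering only through Proposition 1, and we report no experiments. We do not determine the rate at $\pi=\pi_c(\Delta)$.

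**Conclusion.** A corruption can be justified without labels and without resembling the errors, provided the error process preserves it. Under that condition, hardness sets the order of the best guarantee that any label-free auditor can give.

## A PROOFS OF THE GUARANTEES

### A.1 DATA PROCESSING UNDER CONTAMINATION

**Convex order.** Let $X\sim Q$ and $X'\sim M(X,\cdot)$. Invariance gives $X'\sim Q$ and $g(X')=\mathbb E[f(X)\mid X']$. By Jensen's inequality, $\int\Phi(g)\,dQ\le\int\Phi(f)\,dQ$ for convex $\Phi$.

Let $\psi$ be increasing and bounded on an interval containing the values of $f$ and $g$, and let $\Phi$ be a primitive of $\psi$. For a pair $(a,b)$, write $r_t=a+t(b-a)$ and

$$h(a,b)=(a-b)\Big[\psi(r_\pi)-\int_0^1\psi(r_t)\,dt\Big]=(a-b)\psi(r_\pi)-\Phi(a)+\Phi(b).$$

The convex order gives

$$\int\psi(r)(f-g)\,dQ\ \ge\ \int h(f,g)\,dQ. \tag{3}$$

**Power means.** Let $\|\cdot\|_p$ be the power mean of order $p$ over $t\in[0,1]$, with the geometric mean at $p=0$. The function $m(p)=\|t\|_p=(1+p)^{-1/p}$ is continuous and strictly increasing for $p>-1$, with $m(0)=1/e$ and $m(1)=1/2$. For $p\le1$, power means are superadditive on nonnegative functions (the reverse Minkowski inequality; Hardy et al., 1952). Thus

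$$\|r_t\|_p\ \ge\ a+m(p)(b-a)\qquad(0\le a<b,\ -1<p\le1). \tag{4}$$

Put $z=(f-g)_+/r$. Then $\mathbb E_Pz=\mathrm{TV}(E,C)$ and $z\le1/(1-\pi)$.

**Lemma 1.** *Let $\pi<\frac12$. Let $\psi$ as above be continuous and concave on $[0,\infty)$ and differentiable on $(0,\infty)$. Suppose $\int_0^1\psi(r_t)\,dt\ge\psi(r_\pi)$ whenever $a<b$. Then*

$$\int\psi(r)(f-g)\,dQ\ \ge\ (\tfrac12-\pi)\,\mathbb E_P\big[z^2\,r\,\psi'(r)\big].$$

*Proof.* For $a\le b$, the hypothesis gives $h\ge0$. For $a>b$, two uses of concavity give

$$h\ge(a-b)[\psi(r_\pi)-\psi(r_{1/2})]\ge(\tfrac12-\pi)(a-b)^2\psi'(r_\pi).$$

Insert these bounds in (3) and use $dP=r\,dQ$. ∎

### A.2 THEOREM 1 AND PROPOSITION 1

**Part (a).** Let $\sigma$ be the logistic distribution function. At threshold $\theta$, item $x$ is inspected with probability

$$u_\theta(x)=\sigma(\alpha d(x)-\theta)=1-\psi(r(x)),\qquad \psi(y)=\frac1{1+e^{-\theta}y^{-\alpha}}.$$

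This $\psi$ is bounded, increasing and concave, with $\psi(0)=0$ and $y\psi'=\alpha\psi(1-\psi)$. It is also a convex function of $y^{-\alpha}$. For $a<b$, Jensen's inequality, (4) and $\pi\le m(-\alpha)$ give

$$\int_0^1\psi(r_t)\,dt\ \ge\ \psi(\|r_t\|_{-\alpha})\ \ge\ \psi(r_\pi).$$

Since $\pi\le m(-\alpha)<1/e$, Lemma 1 applies and yields

$$\mathbb E_Eu_\theta-\mathbb E_Cu_\theta\ \ge\ \alpha(\tfrac12-\pi)\,\mathbb E_P\big[z^2\sigma'(\alpha d-\theta)\big]>0. \tag{5}$$

Each budget corresponds to a finite $\theta$. The precision there is $\pi\mathbb E_Eu_\theta/\mathbb E_Pu_\theta>\pi$.

**Part (b).** Let $\omega(x)=\int\sigma'(t)\sigma'(t+x)\,dt$ be the density of a difference of two independent logistic variables. We have $\omega(0)=1/6$ and

$$0\le\omega(0)-\omega(x)=\tfrac12\int(\sigma'(t+x)-\sigma'(t))^2dt\le\tfrac{x^2}2\int(\sigma'')^2=\tfrac{x^2}{60}.$$

So $\omega\ge3/20$ on $[-1,1]$. Average (5) over $\theta=s_\alpha(X')$ with $X'\sim P$. By (1),

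$$\mathrm{AUC}(s_\alpha)-\tfrac12\ \ge\ \alpha(\tfrac12-\pi)\,\mathbb E_{P\otimes P}\big[z(X)^2\,\omega(\alpha d(X)-\alpha d(X'))\big].$$

Cut the given interval into $J\le1+\alpha L$ pieces of length at most $1/\alpha$, with preimages $S_j$ under $d$. Since $z\le2$, we have $\sum_j\mathbb E_P[z;S_j]\ge\Delta/2$. Two applications of Cauchy–Schwarz bound the last expectation below by

$$\tfrac3{20}\sum_jP(S_j)\,\mathbb E_P[z^2;S_j]\ \ge\ \tfrac3{20}\sum_j\mathbb E_P[z;S_j]^2\ \ge\ \frac{3\Delta^2}{80J}.$$

This proves (2).

The first choice of $L$ follows from $P(r<y)\le y$. For the second, $\mathbb E_P(\log r)_+\le I+1$ because $-y\log y\le1$. Hence $\log r$ leaves the interval $[\log(\Delta/8),\,8(I+1)/\Delta]$ with probability at most $\Delta/4$. This interval has length at most $8(I+2)/\Delta$. ∎

**Proposition 1.** For every $t\ge0$ and measurable set $S$,

$$E(S)-e^\varepsilon tQ(S)\le(C-tQ)M(S)\le\int(f-t)_+\,dQ .$$

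Thus $\int(g-e^\varepsilon t)_+\,dQ\le\int(f-t)_+\,dQ$. Integrate this against $\psi'(t)\,dt$, taking $\Phi(0)=0$. Because $y\psi'(y)\le\alpha/4$,

$$\int_0^\infty(x-e^\varepsilon t)_+\psi'(t)\,dt=\int_0^x\psi(e^{-\varepsilon}y)\,dy\ \ge\ \Phi(x)-\frac{\alpha\varepsilon x}{4} .$$

Therefore (3), (5) and (2) each lose at most $\alpha\varepsilon/4$. Since $\omega\le1/6$, replacing $d$ by $\hat d$ changes the AUC by at most $\alpha\varepsilon'/6$. ∎

### A.3 LOWER BOUNDS IN THEOREM 3

**The critical prevalence.** For $0\le\delta\le1$, define

$$\chi(\delta)=\delta\Big[\log(1-\pi\delta)-\int_0^1\log(1-t\delta)\,dt\Big]=\sum_{n\ge1}\Big(\frac1{n+1}-\pi^n\Big)\frac{\delta^{n+1}}n,$$

$$\kappa(\delta)=\chi(\delta)-\delta\log(e\pi)=\delta\log\frac{1-\pi\delta}{\pi}+(1-\delta)\log(1-\delta). \tag{6}$$

For $\pi<1/2$ all coefficients of the series are positive. So $\chi$ is convex, and $\chi(\delta)/\delta$ is positive and increasing.

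For $0<\delta<1$, (6) shows that $\kappa(\delta)$ has the sign of $\pi_c(\delta)-\pi$. At $\pi=1/e$ we have $\kappa=\chi>0$. At $\pi=1/2$, strict concavity of the logarithm gives $\kappa<\log[\delta(2-\delta)+(1-\delta)^2]=0$. Hence $1/e<\pi_c<1/2$.

**Below the threshold.** Choose $c>0$ so that $\Delta'=\Delta/(1+c)$ satisfies $\pi<\pi_c(\Delta')$. The densities $\tilde f=(f+c)/(1+c)$ and $\tilde g=(g+c)/(1+c)$ define an invariant instance with total variation $D\ge\Delta'$. Apply (3) to this instance with $\psi=\log$.

- For $a>b$, $h(a,b)=a\chi(1-b/a)$. By Jensen's inequality under $\tilde f\,dQ$, these items contribute at least $\chi(D)$.
- For $a<b$, (4) with $p=0$ gives $h(a,b)\ge-(b-a)(\log e\pi)_+$. These items contribute at least $-D(\log e\pi)_+$.

By monotonicity of $\chi(\delta)/\delta$, the total is at least $\kappa_0=\min\{\chi(\Delta'),\kappa(\Delta')\}>0$. Consequently $\int\log(r+c)(f-g)\,dQ\ge\kappa_0$.

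Give an item score one with probability $\log\frac{B+c}{r+c}\big/\log\frac{B+c}{c}$, and score zero otherwise. The advantage of a binary score is half the difference between its true- and false-positive rates. Thus

$$V\ \ge\ \frac{\kappa_0}{2\log(1+B/c)}.$$

**Above the threshold.** Take $\psi(y)=y^\beta$ with $\beta=\beta(\pi)$. Since $m(\beta)=\pi$, (4) verifies the hypothesis of Lemma 1. Also $\mathbb E_Pr^{-\beta}=\int r^{1-\beta}dQ\le1$, so Cauchy–Schwarz gives $\mathbb E_P[z^2r^\beta]\ge\Delta^2$. Assigning score one with probability $1-(r/B)^\beta$ yields

$$V\ \ge\ \tfrac14(1-2\pi)\,\beta\,\Delta^2B^{-\beta}.$$

The lower bound with absolute constants is Theorem 1 with $\alpha=1/2$. Finally, a constant score shows that $V\ge0$ always. ∎

## B PROOFS OF THE LIMITS

### B.1 THEOREM 2

**Part (a).** Let $S$ be a stationary law of $M$ whose support is the set of all recurrent states. Fix a state $x$ and take $C=(1-\epsilon)S+\epsilon\delta_x$. Then $E-C=\epsilon(M(x,\cdot)-\delta_x)$.

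As $\epsilon\to0$, we have $P\to S$. On recurrent states, $G_{s_\alpha}$ converges to a function $G<1$ that is strictly increasing in $Q(y)/S(y)$ and does not depend on $x$. On transient states with positive pool mass, $d\to\infty$ and $G_{s_\alpha}\to1$. Set $G=1$ on all transient states.

By (1), the hypothesis gives $MG(x)\ge G(x)$ for every $x$. The transient set $\{G=1\}$ is therefore closed under $M$, so it is empty. Averaging under $S$ now gives $MG=G$, and hence

$$\sum_{x,y}S(x)M(x,y)\,(G(y)-G(x))^2=0.$$

So $Q/S$ is constant along every possible transition. It follows that $QM(y)=\frac{Q(y)}{S(y)}\,SM(y)=Q(y)$.

**Part (b).** Take items $0,\dots,n$, on which $M$ is the cyclic shift $j\mapsto j+1$, and $K$ further items fixed by $M$. Let $Q$ be uniform. Let $C$ be proportional to $j/n$ at item $j$ and to a constant $c>0$ at each fixed item. On this scale, the pool has value $\pi$ at item 0 and $(j-\pi)/n$ at item $j\ge1$. By (1), $\mathrm{AUC}-\frac12$ has the sign of

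$$G(\pi)-\frac1n\sum_{j=1}^nG\Big(\frac{j-\pi}n\Big), \tag{7}$$

where $G(y)$ denotes $G_s$ at an item with pool value $y$.

As $K\to\infty$, the pool concentrates on the fixed items. For $s_\alpha$, we get $G(y)\to\Omega(\alpha\log(y/c))$, where

$$\Omega(x)=\int_x^\infty\omega=\frac{e^x(x-1)+1}{(e^x-1)^2}\sim xe^{-x}\qquad(x\to\infty).$$

Divide the limit of (7) by $\Omega(\alpha\log(1/c))$ and let $c\to0$. The result is

$$\pi^{-\alpha}-\frac1n\sum_j\Big(\frac{j-\pi}n\Big)^{-\alpha}\le\pi^{-\alpha}-\frac1n\sum_j\Big(\frac jn\Big)^{-\alpha}\xrightarrow[n\to\infty]{}\pi^{-\alpha}-\int_0^1t^{-\alpha}dt.$$

Under the stated conditions this limit is negative, possibly $-\infty$. Choose $n$, then $c$, then $K$.

For the raw logit, choose $n$ and $c$ with $(1-\pi)/n<c<\pi$ and with $c$ different from every $(j-\pi)/n$. Then $G(y)\to\mathbf 1[y<c]$ as $K\to\infty$, and the limit of (7) is at most $-1/n$. ∎

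### B.2 POOLS THAT HIDE THEIR ERRORS

We describe instances by measures on pairs $(a,b)\in[0,\infty)^2$, which represent unnormalized values of $(f,g)$. The *level* of a pair is $(1-\pi)a+\pi b$.

A *block* is a probability measure on two pairs of level one, with mean $(1,1)$. *Dilating* by $\rho$ multiplies pairs by $\rho$ and divides weights by $\rho$. A *ladder* $\mu$ is a positive mixture of dilates, by factors $\rho\ge1$, of finitely many blocks. For a ladder, define:

- its *mass*, $\int a\,d\mu=\int b\,d\mu$;
- its *separation*, $\frac12\int|a-b|\,d\mu$ divided by the mass;
- its *height*, the largest coordinate in its support.

Also put

$$H_\mu(t)=\int[\min(b,t)-\min(a,t)]\,d\mu=\int[(a-t)_+-(b-t)_+]\,d\mu .$$

The convex order required by invariance is $H_\mu\ge0$. Dilation preserves mass and separation, and it replaces $H(t)$ by $H(t/\rho)$.

**Lemma 2.** *Suppose a ladder has mass one, height at most $T$ and separation greater than $\Delta$. If $H_\mu(t)\ge-v\min(1,t)$ for some $v\ge0$ and all $t\ge0$, then $V(\pi,\Delta,B)\le2v$ for $B\ge3T$, even in the slot model.*

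*Proof.* Levels are at least one, so $T\ge1$ and $\mu$ has total weight at most one.

*Step 1: finitely many levels.* Round each dilation factor down to a power of $1+\epsilon$. The contribution of a pair to $\int\min(a,t)\,d\mu$ changes as if $t$ were multiplied by a factor in $[1,1+\epsilon]$, and likewise for $b$. So $H$ decreases by at most $\epsilon\int\min(a,t)\,d\mu\le\epsilon\min(1,t)$. Put $v'=v+\epsilon$.

*Step 2: repair.* Add weight $v'/T$ at $(2T,0)$ and weight $2v'$ at $(0,1)$. This adds

$$2v'\big[\min(1,t)-\min(1,t/(2T))\big]$$

to $H$. The addition is nonnegative, and it is at least $v'\min(1,t)$ for $t\le T$. The previous $H$ vanishes for $t\ge T$, so now $H\ge0$.

The mass is now $1+2v'$, the total weight is at most $1+3v'$, and the separation has not decreased. Normalize the weights to sum to one, and rescale the coordinates to have mean one. We obtain densities $f,g\le3T$ that satisfy $\int(g-t)_+\le\int(f-t)_+$ for all $t$. Each block has equal $a$-mass and $b$-mass on its own level, so only the two added pairs contribute to

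$$U:=\tfrac12\,\mathbb E\,\big|\mathbb E[g-f\mid r]\big|\ \le\ 2v' .$$

*Step 3: equal weights.* Realize $f$ and $g$ as step functions on $[0,1]$, with $f$ nonincreasing. For a set $A$ of measure $x$, taking $t=f(x)$ gives

$$\int_Ag\le tx+\int(g-t)_+\le tx+\int(f-t)_+=\int_0^xf .$$

Average both functions over $n$ equal intervals. By this display, the resulting vector $f\in\mathbb R^n$ majorizes $g$. Only a bounded number of intervals contain a jump. So, for large $n$, the separation still exceeds $\Delta$ and $U\le2v'+\epsilon$.

A vector majorized by $f$ is a convex combination of permutations of $f$ (Marshall et al., 2011, Chapter 2). Write $g=\sum_\tau\lambda_\tau\,f\circ\tau$.

*Step 4: the slot model.* Let the context be $w\in\{1,\dots,n\}$, and let the slot value $y$ be a permutation of $\{1,\dots,n\}$. Let $Q$ be uniform, and give $C$ the density $f(y(w))$. Both marginals of $C$ are uniform. The kernel that sends $y$ to $\tau^{-1}y$ with probability $\lambda_\tau$ ignores $w$, preserves the uniform law, and produces the error density $g(y(w))$. This is a slot instance with shuffle $Q$.

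*Step 5: symmetry.* Let $\gamma$ be any permutation with $r\circ\gamma=r$. The vectors $f\circ\gamma$ and $g\circ\gamma$ give another admissible slot instance with the same $P$, $Q$ and $\pi$. An auditor therefore has the same $G_s$ on all these instances. Averaging (1) over uniform $\gamma$ replaces $g-f$ by $\mathbb E[g-f\mid r]$. Since $0\le G_s\le1$, the average advantage is at most $U$. Let $\epsilon\to0$. ∎

### B.3 THE LOGARITHMIC AND ZERO REGIMES

For $0<\delta\le1$, let $Z_\delta$ be the block with weight $1-\pi\delta$ at $\frac{(1,\,1-\delta)}{1-\pi\delta}$ and weight $\pi\delta$ at $(0,1/\pi)$. It has separation $\delta$, and its function $H$ is

$$H_\delta(s)=\delta\min(1,\pi s)+\min\big(1-\delta,(1-\pi\delta)s\big)-\min\big(1,(1-\pi\delta)s\big). \tag{8}$$

**Prevalence at least one half.** Here $H_1\ge0$. Lemma 2 applied to $Z_1$ gives $V=0$ for $B\ge3/(1-\pi)$.

From now on $\pi<1/2$, so $Z_\delta$ has height $1/\pi$. To *spread* a block over $[1,R]$ is to mix its dilates with the measure $d\rho/(\rho\log R)$. The result has mass one, and its function $H$ is

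$$\frac1{\log R}\int_{t/R}^{t}H_{\mathrm{block}}(s)\,\frac{ds}s . \tag{9}$$

**The logarithmic bound.** We have $H_1(s)\ge-\min(1,s)\mathbf 1[s\le1/\pi]$. Spreading $Z_1$ with $R=\pi B/3$ and applying Lemma 2 gives

$$V\le\frac{2(1+\log(1/\pi))}{\log(\pi B/3)}.$$

**Dependence on $\Delta$.** For $\zeta=4\Delta\le1/2$, take the block with equal weights at $(1\pm\pi\zeta,\ 1\mp(1-\pi)\zeta)$. Its separation is $2\Delta$ and its height is at most 2. Its function $H$ vanishes outside $[1-\zeta,1+\zeta]$ and has absolute value at most $\zeta$.

Hence (9) is zero for $t\le1/2$ and at least $-4\zeta^2/\log R$ everywhere. Lemma 2, with $R=B/6$ and $v=8\zeta^2/\log R$, gives

$$V\le\frac{256\,\Delta^2}{\log(B/6)}.$$

This is the upper bound with absolute constants.

### B.4 THE POLYNOMIAL REGIME

Let $\pi_c(\Delta)<\pi<1/2$ and $\beta=\beta(\pi)$. We construct a bulk that supplies the separation and a tail that compensates for the bulk's negative values of $H$. From (8),

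$$\delta\big[\min(1,\pi s)-\mathbf 1[s>1-\delta]\big]\ \le\ H_\delta(s)\ \le\ \delta\min(1,\pi s). \tag{10}$$

**The bulk.** Choose $\delta\in(\Delta,1)$ with $\pi>\pi_c(\delta)$. The function $H_\delta$ is piecewise linear, with breakpoints

$$\frac{1-\delta}{1-\pi\delta}<\frac1{1-\pi\delta}<\frac1\pi .$$

Its values there are positive, negative and zero, and it vanishes at zero and beyond $1/\pi$. So it changes sign once. Direct integration and (6) give

$$\int_0^\infty H_\delta(s)\frac{ds}s=\int(a\log a-b\log b)\,dZ_\delta=-\kappa(\delta)>0 .$$

Therefore $\int_0^tH_\delta(s)\,ds/s\ge0$ for every $t$. Spread $Z_\delta$ over $[1,R]$. By (9) and $H_\delta(s)\le s$,

$$H_{\mathrm{bulk}}(t)\ge-\frac{t}{R\log R}\ \text{ for all }t,\qquad H_{\mathrm{bulk}}(t)=0\ \text{ for }t\ge R/\pi. \tag{11}$$

**The tail.** Let $F(x)=x^{-\beta}-cx^{-3\beta/2}$, with $c>0$ so small that $F$ is positive and decreasing on $[\pi/2,\infty)$. On that range $|F'(x)|\le\beta x^{-\beta-1}$. Let $\nu$ have density $-F'$ on $[1,\infty)$, and put

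$$N(x)=\nu[x,\infty)=F(\max(x,1)).$$

For a constant $\delta_0\le1/4$ chosen below, let $\delta(\rho)$ be $\delta_0\rho^{-\beta/2}$ rounded down to a power of two. The tail mixes the dilates of $Z_{\delta(\rho)}$ by $\rho$, using the measure $\nu(d\rho)/\delta(\rho)$. Its mass is at most

$$\frac2{\delta_0}\int_1^\infty\beta\rho^{-1-\beta/2}\,d\rho=\frac4{\delta_0}.$$

We claim that $H_{\mathrm{tail}}\ge0$ for small $\delta_0$. For $t\le1/2$, the two bounds in (10) coincide on every block, and

$$H_{\mathrm{tail}}(t)=c_1t,\qquad c_1=\pi\int\rho^{-1}\,\nu(d\rho)>0. \tag{12}$$

For $t\ge1/2$, put $x=\delta_0t^{-\beta/2}\le1/2$ and $t'=t(1+2x)$. Every $\rho\ge t'$ in the support of $\nu$ satisfies $\rho(1-\delta(\rho))\ge t(1+2x)(1-x)\ge t$. By (10) and Fubini's theorem,

$$H_{\mathrm{tail}}(t)\ \ge\ N(t')-\int\Big(1-\frac{\pi t}\rho\Big)_+\nu(d\rho)=N(t')-\int_0^1N(\pi t/s)\,ds .$$

If $t'\le1$, then $N(t')$ is the maximum of $N$, so this is nonnegative. Otherwise,

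$$N(t')=F(t')\ge F(t)-2\beta\delta_0\,t^{-3\beta/2}.$$

For $p>0$ we have $\int_0^1(\pi t/s)^{-p}ds=(m(p)/\pi)^p\,t^{-p}$. Using $N\le F$ on $[\pi/2,\infty)$ and $m(\beta)=\pi$, we get

$$\int_0^1N(\pi t/s)\,ds\le t^{-\beta}-c\lambda\,t^{-3\beta/2},\qquad\lambda=\Big(\frac{m(3\beta/2)}{\pi}\Big)^{3\beta/2}>1 .$$

The terms $t^{-\beta}$ cancel, leaving

$$H_{\mathrm{tail}}(t)\ge\big[c(\lambda-1)-2\beta\delta_0\big]\,t^{-3\beta/2}.$$

Fix $\delta_0$ so that the bracket is nonnegative. This proves the claim.

**Joining the parts.** Dilate the tail by $R'=2R/\pi$, multiply it by $\eta=2/(\pi c_1\log R)$, and add it to the bulk. For $t\le R/\pi$, (12) shows that the tail contributes exactly $t/(R\log R)$. For larger $t$ its contribution is nonnegative. By (11), the sum has $H\ge0$ everywhere. Fix $R$, depending only on $\pi$ and $\Delta$, so large that

$$\frac{\delta}{1+4\eta/\delta_0}>\Delta. \tag{13}$$

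**Truncation.** Let $T=B/3$, with $B$ large enough that $\pi T\ge R'$. Delete the tail blocks whose level exceeds $\pi T$. Only finitely many block shapes remain, so the result is a ladder. It has height at most $T$, mass at least one and, by (13), separation greater than $\Delta$.

By the upper bound in (10), the deletion lowers $H(t)$ by at most

$$\eta\,N(\pi T/R')\min(1,t)\ \le\ \eta\,(\pi T/R')^{-\beta}\min(1,t).$$

The resulting lower bound on $H$ still holds after we divide by the mass. Lemma 2 then gives

$$V\le2\eta\Big(\frac{3R'}{\pi B}\Big)^{\beta}=O(B^{-\beta}).$$

The upper bounds in B.3 and B.4 hold in the slot model, and the lower bounds in A.3 hold for all finite invariant instances. This proves Theorem 3 for both classes. ∎
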